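\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Parity}{\mathsf{Parity}}
\newcommand{\ASPG}{\mathsf{ASPG}}
\newcommand{\NPco}{\mathrm{NP}\cap\mathrm{coNP}}

\title{A Direct Reduction for Sure-Almost-Sure\\ Stochastic Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite turn-based stochastic game with two parity conditions, the sure-almost-sure problem asks for a pure strategy under which the first condition holds in every outcome and the second holds with probability~$1$. Doyen and Guha recently gave a recursive algorithm for this problem, constructed winning strategies, and proved membership in $\NPco$ when either condition has a fixed number of priorities.

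We obtain an algorithm, winning strategies and the same complexity bound by a shorter argument, without recursion. Let the opponent override any random draw, and waive the second condition if he does so infinitely often. We show that sure-almost-sure winning in the given game is equivalent to ordinary almost-sure winning in this new game. It is therefore enough to solve one almost-sure parity game, whose size is polynomial when either condition has a fixed number of priorities. The memory bounds of Doyen and Guha for a sure coB\"uchi condition and for an almost-sure B\"uchi condition follow from the same reduction.
\end{abstract}

\section{Introduction}

A stochastic game on a finite graph describes a controller (Player~$1$) that interacts with an adversary (Player~$2$) and with chance. To synthesise a controller is to find a winning strategy, usually for a parity condition. Winning can be understood in two ways. A strategy wins \emph{surely} if all its outcomes satisfy the condition, and \emph{almost surely} if the bad outcomes have probability~$0$ against every adversary. For a single parity condition, both notions admit memoryless strategies and can be decided in $\NPco$~\cite{EJ91,CJH03,CJH04}.

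Synthesis beyond the worst case~\cite{BFRR17} asks one strategy to give guarantees of both kinds. In the \emph{sure-almost-sure} problem, it must win one parity condition surely and another almost surely. Such a strategy may need infinite memory even when there is no adversary~\cite{BRR17}, and deciding its existence is coNP-complete~\cite{CP19}.

The main result of Doyen and Guha~\cite{DG26} is an algorithm for this problem, together with a construction of winning strategies. For a game with $n$ vertices, where the sure and the almost-sure condition have priorities up to $d_1$ and $d_2$ respectively, they compute the winning region in time
\[
O\Bigl(n^{d_1}\cdot \ASPG\Bigl(n\sqrt{\min(d_1^{d_2},d_2^{d_1})},\ d_1d_2\Bigr)\Bigr),
\]
where $\ASPG(N,d)$ is the time to solve an almost-sure parity game with $N$ vertices and priorities up to~$d$. They deduce that the problem is in $\NPco$ if one of $d_1,d_2$ is fixed and in P if both are, and they bound the memory in two special cases.

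Their proof decomposes the game by the priorities of the sure condition. It uses a tail estimate obtained by compactness, one characterisation for an even and one for an odd top priority, and an induction over attractors and subgames. The NP certificates and the memory bounds need further inductions. We show that the decomposition can be avoided altogether.

\paragraph*{Contribution}
The argument has the following parts.
\begin{itemize}
\item We reduce sure-almost-sure winning to almost-sure winning (Theorem~\ref{thm:char}). In the \emph{override game}, Player~$2$ may replace any random draw by a choice of his own. Player~$1$ must satisfy the first condition, and also the second unless there are infinitely many overrides. This objective is again a conjunction of two parity conditions.

\item We construct a winning strategy by simulating the override game (Lemma~\ref{lem:strategy}). Player~$1$ treats a draw as an override when she has waited too long for a different result. The remaining draws are then fair in \emph{every} play, which gives the sure condition. Her patience grows, so the expected number of overrides is finite, which gives the almost-sure condition. The probability estimate is a geometric series.

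\item The algorithm makes one call to a solver, at cost $\ASPG(3nK,d_1+d_2)$ with $K\le\sqrt{\min(d_1^{d_2},d_2^{d_1})}$ (Theorem~\ref{thm:main}). Here $d_2$ is rounded up to an even number, as in~\cite[Section~3]{DG26}. The factor $n^{d_1}$ disappears.

\item All the new complexity and memory bounds of~\cite{DG26} follow (Section~\ref{sec:special}). We also get quasi-polynomial time when either of $d_1,d_2$ is fixed. For fixed $d_2$, the running time displayed above does not give this.
\end{itemize}
The only results on games that we import concern a single parity condition, and they are listed in Section~\ref{sec:defs}. We use no result of~\cite{BRR17,CP19,DG26}. The recursive procedure of~\cite{DG26} and its supporting lemmas are replaced, not reproved.

\paragraph*{Related work}
The closest construction is due to Chatterjee and Piterman~\cite{CP19}. They reduce the \emph{finite-memory} version of the problem to a non-stochastic game with two parity conditions, using the gadget of Chatterjee, Jurdzi\'nski and Henzinger~\cite{CJH03}. That gadget already lets the adversary choose the successor of a probabilistic vertex at the price of a dominant even priority, which is our override. We keep the random draw as the only alternative to this move, and show that the resulting game captures strategies with unrestricted memory. To our knowledge this equivalence, and the simulation that proves it, are new.

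The other ingredients have a history as well. Rounds of growing length with summable failure probabilities are used in~\cite{BRR17,DG26}. The link between fairness and probability~$1$ is classical~\cite{Pnueli83} (see~\cite{BMMSS23} for games), and Lemma~\ref{lem:fair} is the usual end-component argument~\cite{CY95,dA97}. Section~\ref{sec:conj} specialises the index appearance record~\cite{Safra92}. Resilient synthesis also distinguishes finitely from infinitely many overridden moves~\cite{NWZ18}, although there the moves belong to the controller. Recent work of Yamauchi and Tei~\cite{YT26} studies quantitative questions under sure constraints, for finite-memory controllers.

\section{Preliminaries}

\subsection{Basic definitions}\label{sec:defs}

We use the model of~\cite{DG26}. A \emph{stochastic game} $\G$ is a finite directed graph $(V,E)$ without dead ends, with $V$ partitioned into Player-$1$ vertices $V_1$, Player-$2$ vertices $V_2$ and probabilistic vertices $V_\Diamond$. Each $v\in V_\Diamond$ carries a distribution $\delta(v)$ whose support is the set $E(v)$ of successors of~$v$. We write $n=|V|$, and $\eta$ for the least positive transition probability. The game is \emph{non-stochastic} if $V_\Diamond=\varnothing$, and then we put $\eta=1$.

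Plays are infinite paths and histories are nonempty finite paths. Strategies are pure: a strategy $\sigma_i$ of Player~$i$ maps each history ending in a vertex $v\in V_i$ to a successor of~$v$. Its \emph{outcomes} are the plays consistent with it. Two strategies and an initial vertex $v$ determine a probability measure $\Prob_v^{\sigma_1,\sigma_2}$ on plays. For a measurable set $\psi$ of plays, $\sigma_1$ is \emph{sure winning} from $v$ if all its outcomes from $v$ lie in~$\psi$. It is \emph{almost-sure winning} from $v$ if $\Prob_v^{\sigma_1,\sigma_2}(\psi)=1$ for all~$\sigma_2$. In non-stochastic games the two notions agree.

For $\Omega:V\to\mathbb N$, let $\Parity(\Omega)$ be the set of plays $v_0v_1\dots$ for which $\limsup_j\Omega(v_j)$ is even. B\"uchi conditions use the priorities $\{1,2\}$, and coB\"uchi conditions use $\{0,1\}$. We are given two functions $\Omega_i:V\to\{0,\dots,d_i\}$ with $d_i\ge1$, and we put $\psi_i=\Parity(\Omega_i)$. After closing gaps between priorities, we may assume $d_1,d_2=O(n)$. A strategy is \emph{sure-almost-sure winning} from $v$ if, from $v$, it is sure winning for $\psi_1$ and almost-sure winning for~$\psi_2$. For each notion of winning, the \emph{winning region} consists of the vertices from which Player~$1$ has a winning strategy.

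A \emph{finite-memory} strategy is given by a finite set $M$, an initial state $m_0\in M$, an update function $\mu:M\times E\to M$ and a move function $\alpha:V_1\times M\to V$. Along a path $v_0v_1\dots$, the memory evolves by $m_{j+1}=\mu(m_j,(v_j,v_{j+1}))$, and the strategy plays $\alpha(v_j,m_j)$ when $v_j\in V_1$. We call $(v_j,m_j)$ the \emph{configuration} at position~$j$. The strategy is \emph{memoryless} if $|M|=1$.

We rely on three standard facts about a single parity condition.
\begin{itemize}
\item[(F1)] Player~$1$ has a memoryless strategy that is almost-sure winning from every vertex of the almost-sure winning region~\cite{CJH03,CJH04}.
\item[(F2)] With $N$ vertices and priorities up to $d$, finding this region and such a strategy reduces in polynomial time to solving one non-stochastic parity game with $O(dN)$ vertices and $O(d)$ priorities. A vertex is almost-sure winning exactly when its copy is winning in that game~\cite{CJH03}.
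\item[(F3)] Deciding the winner of a non-stochastic parity game is in $\NPco$, and in P for a fixed number of priorities (see~\cite{GTW02}). These games can be solved in quasi-polynomial time~\cite{CJKLS17}.
\end{itemize}

\subsection{Fair outcomes}

An outcome of a finite-memory strategy is \emph{fair} if every configuration $(v,m)$ with $v\in V_\Diamond$ that occurs infinitely often is followed infinitely often by each $w\in E(v)$. Note that fairness refers to configurations, and not merely to vertices.

\begin{lemma}\label{lem:fair}
Let $\psi$ be a conjunction of parity conditions. If a finite-memory strategy $\sigma$ is almost-sure winning for $\psi$ from $v_0$, then all its fair outcomes from $v_0$ lie in~$\psi$.
\end{lemma}

\begin{proof}
Let $\rho$ be a fair outcome. The configurations, and the steps between configurations, that occur infinitely often in $\rho$ form a strongly connected graph $H$ without dead ends. At each of its Player-$1$ configurations, $H$ contains the step chosen by~$\sigma$. At each of its probabilistic configurations it contains all possible steps, by fairness.

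Let Player~$2$ follow $\rho$ up to its first configuration in~$H$. This prefix has positive probability. From then on, at each of his configurations, let him take the outgoing edges of $H$ in cyclic order. The play stays in~$H$. Almost surely, whenever a configuration occurs infinitely often, so do all its successors in $H$, and hence so does all of~$H$. Thus, with positive probability, the play visits the same vertices infinitely often as $\rho$ does. These vertices determine membership in $\psi$, and $\psi$ has probability~$1$. Hence $\rho\in\psi$.
\end{proof}

\section{Conjunction of Two Parity Conditions}\label{sec:conj}

We need to turn $\psi_1\cap\psi_2$ into one parity condition, at polynomial cost if $d_1$ or $d_2$ is fixed. Doyen and Guha do this with a register automaton~\cite[Theorem~1]{DG26}. The classical index appearance record~\cite{Safra92} also works, because few of its states are needed. A count of the same kind appears in the running times of~\cite{CHP07}. Put
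\[
a=\lfloor d_1/2\rfloor,\qquad b=\lfloor d_2/2\rfloor,\qquad K=\binom{a+b}{a}.
\]
Then $K\le\min\bigl((a+1)^b,(b+1)^a\bigr)\le\sqrt{\min(d_1^{d_2},d_2^{d_1})}$.

\paragraph*{The construction}
An \emph{item} is a pair $(i,p)$ with $i\in\{1,2\}$ and $p$ odd, $1\le p\le d_i$. A vertex $v$ \emph{requests} this item if $\Omega_i(v)=p$, and \emph{grants} it if $\Omega_i(v)>p$. A play lies in $\psi_1\cap\psi_2$ exactly when every item requested infinitely often is granted infinitely often.

Consider the lists of all items in which, for each $i$, the items $(i,p)$ appear by increasing $p$, and in which the items $(i,d_i)$, if any, come last in a fixed order. Such a list is determined by an interleaving of two sequences of lengths $a$ and $b$, so there are $K$ lists. Fix one of them as the initial list~$\ell_0$.

When a vertex $v$ is read with current list $\ell$, let $g$ be the last position in $\ell$ of an item granted by $v$, and $r$ the last position of an item requested by~$v$. Positions start at $1$, and the value is $0$ if there is no such item. Output the priority
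\[
\Omega(v,\ell)=\max(2g,\,2r-1).
\]
Then move the granted items to the front, keeping the order among the granted items and among the others. The result is again one of the $K$ lists: an item $(i,d_i)$ is never granted, and a vertex that grants $(i,p)$ grants every item $(i,p')$ with $p'<p$.

\begin{lemma}\label{lem:conj}
A play lies in $\psi_1\cap\psi_2$ if and only if the largest priority output infinitely often along it is even. All outputs are at most $d_1+d_2+1$, and at most $d_1+d_2$ if $d_2$ is even.
\end{lemma}

\begin{proof}
The bounds follow from $g\le a+b$ and $r\le\lceil d_1/2\rceil+\lceil d_2/2\rceil$.

Let $I$ be the set of items granted infinitely often, and $t=|I|$. Wait until the other items are no longer granted, and then until each item of $I$ has been granted again. From then on $I$ occupies the first $t$ positions, so $g\le t$. Moreover $g=t$ infinitely often, since for $t>0$ the item in position $t$ stays there until it is granted.

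If the items outside $I$ are requested finitely often, then eventually $r\le t$, and the largest recurring output is~$2t$. Otherwise $r>t$ infinitely often, so the largest recurring output exceeds $2t$ and is odd.
\end{proof}

The \emph{product} of a game with these lists has vertices $(v,\ell)$ of priority $\Omega(v,\ell)$. Its first component moves as in the game, and its second is updated as above. The list is a function of the history, so plays, strategies and probabilities from $v$ correspond exactly to those from $(v,\ell_0)$. Lemma~\ref{lem:conj} and (F1) give the following.

\begin{corollary}\label{cor:conj}
A vertex $v$ is almost-sure winning for $\psi_1\cap\psi_2$ if and only if $(v,\ell_0)$ is almost-sure winning for $\Parity(\Omega)$ in the product. One strategy with $K$ memory states is almost-sure winning from all such~$v$.
\end{corollary}

The same product, taken with a deterministic automaton in place of a game, proves~\cite[Theorem~1]{DG26}.

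\section{Winning Strategies and the Override Game}\label{sec:override}

From now on $d_2$ is even. As it is only an upper bound on $\Omega_2$, we may increase it by one if necessary.

The \emph{override game} $\hG$ is obtained from $\G$ by giving each $v\in V_\Diamond$ to Player~$2$, and replacing its outgoing edges by edges to two new vertices (Figure~\ref{fig:gadget}):
\begin{itemize}
\item a probabilistic vertex $v^\Diamond$, with distribution $\delta(v)$ and priorities $(0,0)$;
\item a Player-$2$ vertex $v^\Box$, with successors $E(v)$ and priorities $(0,d_2)$.
\end{itemize}
The old vertices keep their priorities, and the symbols $V$, $V_1$, $V_2$, $V_\Diamond$, $E$ continue to refer to~$\G$. A visit to a vertex $v^\Box$ is an \emph{override}. Let $\hat\psi$ be the conjunction of the two parity conditions of~$\hG$. Erasing the new vertices maps a play or history $\hat\rho$ of $\hG$ to a play or history $\pi(\hat\rho)$ of~$\G$. Since $d_2$ is even and no $\Omega_2$-priority exceeds it,
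\begin{equation}\label{eq:obj}
\hat\rho\in\hat\psi\iff
\pi(\hat\rho)\in\psi_1\ \text{ and }\
\bigl(\pi(\hat\rho)\in\psi_2\ \text{ or }\ \hat\rho\text{ has infinitely many overrides}\bigr).
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  rnd/.style={draw,diamond,inner sep=1pt,minimum size=9mm},
  opp/.style={draw,rectangle,minimum size=7mm}]
\node[rnd] (v) at (0,0) {$v$};
\node (x0) at (1.8,0.8) {$w_0$};
\node (x1) at (1.8,-0.8) {$w_1$};
\draw[->] (v) -- (x0); \draw[->] (v) -- (x1);
\node[opp] (u) at (4.5,0) {$v$};
\node[rnd,label=above:{$(0,0)$}] (ur) at (6.3,0.8) {$v^\Diamond$};
\node[opp,label=below:{$(0,d_2)$}] (uo) at (6.3,-0.8) {$v^\Box$};
\node (y0) at (8.6,0.8) {$w_0$};
\node (y1) at (8.6,-0.8) {$w_1$};
\draw[->] (u) -- (ur); \draw[->] (u) -- (uo);
\draw[->] (ur) -- (y0); \draw[->] (ur) -- (y1);
\draw[->] (uo) -- (y0); \draw[->] (uo) -- (y1);
\end{tikzpicture}
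\caption{A probabilistic vertex of $\G$ (left) and its replacement in $\hG$ (right). Boxes belong to Player~$2$.}
\label{fig:gadget}
\end{figure}

\subsection{The strategy}\label{sec:strategy}

Let $\hs$ be a finite-memory strategy of Player~$1$ in~$\hG$. To use it in $\G$, she must decide after each draw whether to report it to $\hs$ as random or as an override. Informally, at each probabilistic configuration she waits for the successors one after another, in cyclic order. During wait number $k$ she accepts $k$ wrong results as random, and reports any further ones as overrides.

Formally, we define a strategy $\sigma$ in $\G$ that maintains a \emph{shadow} of the current history~$\tau$. The shadow is a history $\hat\tau$ of $\hG$ that is consistent with $\hs$, starts and ends in $V$, and satisfies $\pi(\hat\tau)=\tau$. At a vertex of $V_1$, the strategy plays $\hs(\hat\tau)$. Moves from $V_1\cup V_2$ are copied to the shadow.

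For each configuration $s=(v^\Diamond,m)$ of $\hs$, the strategy keeps a phase number $k_s$ and a miss counter $c_s$, both initially~$0$. Fix an enumeration $w_0,\dots,w_{e-1}$ of $E(v)$, and call $w_{k_s\bmod e}$ the \emph{target} of~$s$. Suppose that the play moves from $v\in V_\Diamond$ to~$w$. Let $s$ be the last configuration of the history $\hat\tau v^\Diamond$. We call the move a \emph{trial} of $s$, and process it as follows.
\begin{enumerate}
\item \emph{Hit:} $w$ is the target of $s$. Append $v^\Diamond w$ to the shadow, increment $k_s$, and reset $c_s$ to~$0$.
\item \emph{Miss:} $w$ is not the target of $s$. Increment $c_s$. Then append $v^\Diamond w$ if $c_s\le k_s$, and append $v^\Box w$ otherwise.
\end{enumerate}
The choice between $v^\Diamond$ and $v^\Box$ belongs to Player~$2$ in $\hG$, so the shadow remains consistent with~$\hs$. \emph{Phase $k$ of $s$} consists of the trials of $s$ made while $k_s=k$. It ends with its first hit, if there is one.

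\begin{lemma}\label{lem:strategy}
If the finite-memory strategy $\hs$ is almost-sure winning for $\hat\psi$ from $v_0\in V$, then $\sigma$ is sure-almost-sure winning from~$v_0$.
\end{lemma}

\begin{proof}
Let $\rho$ be any outcome of $\sigma$ from $v_0$, and $\hat\rho$ its shadow. We claim that $\hat\rho$ is a fair outcome of~$\hs$. A configuration $s=(v^\Diamond,m)$ enters the shadow only through trials of $s$, and at most $k+1$ times in phase~$k$. So if $s$ occurs infinitely often, then every phase of $s$ takes place and ends with a hit. The targets cycle through $E(v)$, so each successor follows $s$ infinitely often. This proves the claim. By Lemma~\ref{lem:fair}, $\hat\rho\in\hat\psi$. By~\eqref{eq:obj}, we have $\rho\in\psi_1$, and also $\rho\in\psi_2$ if $\hat\rho$ has finitely many overrides.

It remains to show that, against any strategy of Player~$2$ in $\G$, the shadow almost surely has finitely many overrides. The configuration being tried and its target are determined by the history before the draw. Given that history, the trial is a miss with probability at most $1-\eta$. Phase $k$ of $s$ has a $j$-th miss only if its first $j$ trials take place and are all misses, which has probability at most $(1-\eta)^j$. This miss is an override exactly when $j>k$. So the expected number of overrides produced by trials of $s$ is at most
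\[
\sum_{k\ge0}\ \sum_{j>k}(1-\eta)^j=\frac{1-\eta}{\eta^2}.
\]
There are finitely many configurations. The total number of overrides therefore has finite expectation, and is almost surely finite.
\end{proof}

\begin{example}
The following game, adapted from~\cite{BRR17}, requires infinite memory. From a vertex $\mathsf{start}$, Player~$1$ moves to $\mathsf{coin}$ or to $\mathsf{bad}$. The vertex $\mathsf{coin}$ leads at random to $\mathsf{start}$ or to $\mathsf{good}$, and both $\mathsf{good}$ and $\mathsf{bad}$ lead to $\mathsf{start}$. She must surely visit $\{\mathsf{good},\mathsf{bad}\}$ infinitely often, and almost surely visit $\mathsf{bad}$ finitely often.

In $\hG$ one bit of memory suffices: go to $\mathsf{bad}$ once after each override, and to $\mathsf{coin}$ otherwise. The derived strategy in $\G$ goes to $\mathsf{bad}$ only when the coin has missed its target more than $k$ times in phase~$k$.
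\end{example}

\subsection{The winning region}

Conversely, a sure-almost-sure winning strategy can be played in $\hG$ by ignoring the overrides. The sure condition does not depend on who resolves the draws. The almost-sure condition survives finitely many overrides, because chance could have made the same choices.

\begin{lemma}\label{lem:converse}
If $\sigma$ is sure-almost-sure winning from $v_0$ in $\G$, then $\hs=\sigma\circ\pi$ is almost-sure winning for $\hat\psi$ from $v_0$ in~$\hG$.
\end{lemma}

\begin{proof}
Fix a strategy $\hs_2$ of Player~$2$ in~$\hG$. Consider a history $h$ from $v_0$ that ends in $V$ and is consistent with $\hs$ and~$\hs_2$. Let $L_h$ be the set of plays that extend $h$, have no override after $h$, and project outside~$\psi_2$. Every outcome of $\hs$ projects to an outcome of $\sigma$, hence into~$\psi_1$. By~\eqref{eq:obj}, every outcome of $\hs$ and $\hs_2$ outside $\hat\psi$ thus lies in one of the countably many sets~$L_h$. We show that each $L_h$ has probability~$0$.

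A history $\tau$ of $\G$ that extends $\pi(h)$ lifts to a history $\lambda(\tau)$ of $\hG$ that extends $h$, by routing each later move from a vertex $v\in V_\Diamond$ through~$v^\Diamond$. Let $\sigma_2$ be a strategy in $\G$ that follows $\pi(h)$, and plays $\hs_2(\lambda(\tau))$ on its extensions~$\tau$. Under $\sigma$ and $\sigma_2$, the history $\pi(h)$ has positive probability. Run $\hG$ from $h$ and $\G$ from $\pi(h)$ with the same random draws. As long as no further override occurs, the first play is the lift of the second. Therefore
\[
\Prob_{v_0}^{\hs,\hs_2}(L_h\mid h)\ \le\ \Prob_{v_0}^{\sigma,\sigma_2}\bigl(V^\omega\setminus\psi_2\mid\pi(h)\bigr)=0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:char}
A vertex of $\G$ is sure-almost-sure winning if and only if it is almost-sure winning for $\hat\psi$ in~$\hG$.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:converse}. For the other, Corollary~\ref{cor:conj} applied to $\hG$ gives an almost-sure winning strategy with finite memory, and Lemma~\ref{lem:strategy} applies to it.
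\end{proof}

\section{Algorithm}

The algorithm has three steps.
\begin{enumerate}
\item Build the product $\mathcal P$ of $\hG$ with the lists of Section~\ref{sec:conj}.
\item Compute the almost-sure winning region $U$ of the parity game $\mathcal P$, and a memoryless strategy that is almost-sure winning from all of~$U$. Read it as a strategy $\hs$ in $\hG$ with $K$ memory states.
\item Return $W=\{v\in V\mid (v,\ell_0)\in U\}$ and the strategy $\sigma$ built from $\hs$ in Section~\ref{sec:strategy}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\G$ be a stochastic game with $n$ vertices and priority functions bounded by $d_1,d_2\ge1$, with $d_2$ even. Its sure-almost-sure winning region, and a strategy that wins from the whole region, can be computed by solving one almost-sure parity game. That game is built in time polynomial in $nK$, has priorities at most $d_1+d_2$, and has at most
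\[
3nK\ \le\ 3n\sqrt{\min(d_1^{d_2},d_2^{d_1})}
\]
vertices. The strategy uses $K$ memory states and at most $2nK$ unbounded counters.
\end{theorem}

\begin{proof}
The game $\hG$ has at most $3n$ vertices, and its priorities obey the same bounds $d_1,d_2$. Section~\ref{sec:conj} then gives the size and the priorities of~$\mathcal P$. The set $W$ is the winning region by Corollary~\ref{cor:conj} and Theorem~\ref{thm:char}, and $\sigma$ wins from all of $W$ by Lemma~\ref{lem:strategy}. Of the shadow, $\sigma$ needs to store only the current memory state of~$\hs$. It has two counters for each of the $|V_\Diamond|\cdot K$ probabilistic configurations.
\end{proof}

This strategy may use more counters than that of~\cite{DG26}, which has two per odd priority at each level of its recursion. On the other hand, its waiting times are explicit and do not depend on the transition probabilities.

\section{Special Cases}\label{sec:special}

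The special cases treated in~\cite[Section~6]{DG26} correspond to small values of $K$, as Table~\ref{tab:special} shows. The coNP-completeness of the general problem~\cite{CP19} and the need for infinite memory~\cite{BRR17} are earlier results, which we do not reprove.

\begin{table}[ht]
\centering
\caption{Special cases of the sure-almost-sure problem.}
\label{tab:special}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Restriction & $K$ & Result\\ \hline
$d_1$ or $d_2$ fixed & polynomial & $\NPco$, quasi-polynomial time\\
$d_1$ and $d_2$ fixed & constant & polynomial time\\
sure coB\"uchi & $1$ & memoryless strategies\\
almost-sure B\"uchi & $\lfloor d_1/2\rfloor+1$ & $K$ memory states, no counters\\ \hline
\end{tabular}
\end{table}

\subsection{A fixed number of priorities}

\begin{theorem}
If one of the two conditions has a fixed number of priorities, then the sure-almost-sure problem is in $\NPco$ and can be solved in quasi-polynomial time. If both do, it is in~$\mathrm P$.
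\end{theorem}

\begin{proof}
If $a$ or $b$ is fixed, then $K\le\min((a+1)^b,(b+1)^a)$ is polynomial in~$n$. Theorem~\ref{thm:main} and (F2) give a polynomial-time many-one reduction to non-stochastic parity games with $O(d_1+d_2)$ priorities. All claims now follow from (F3).
\end{proof}

\subsection{Memoryless strategies for a sure coB\"uchi condition}

\begin{theorem}
If $\psi_1$ is a coB\"uchi condition, then a memoryless strategy is sure-almost-sure winning from the whole winning region.
\end{theorem}

\begin{proof}
Here $d_1=1$, so $K=1$ and $\hs$ is memoryless. The move $\hs(\hat\tau)$ played by $\sigma$ then depends only on the current vertex, and the counters can be dropped.
\end{proof}

\subsection{Finite memory for an almost-sure B\"uchi condition}

A B\"uchi condition only needs occasional runs of good luck, so Player~$1$ can afford to report every miss as an override. She takes her targets from a non-stochastic game, which is essentially the B\"uchi case of the gadget used in~\cite{CJH03,CP19}.

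\begin{theorem}\label{thm:buchi}
If $\psi_2$ is a B\"uchi condition, then a strategy with $\lfloor d_1/2\rfloor+1$ memory states, updated along edges, is sure-almost-sure winning from the whole winning region.
\end{theorem}

\begin{proof}
Here $d_2=2$ and $K=\lfloor d_1/2\rfloor+1$. Let $B=\Omega_2^{-1}(2)$, and let $W$ and $\hs$ be as in the algorithm. Let $\G'$ be the non-stochastic game obtained from $\hG$ by giving the vertices $v^\Diamond$ to Player~$1$. In $\G'$ she can follow $\hs$ and cycle through $E(v)$ separately at each configuration $(v^\Diamond,m)$. All resulting plays are fair outcomes of $\hs$, so she wins $\hat\psi$ from $W$ by Lemma~\ref{lem:fair}. By Corollary~\ref{cor:conj} applied to $\G'$, some strategy $\sigma'$ with $K$ memory states is sure winning for $\hat\psi$ from all of~$W$.

Define $\sigma$ in $\G$ by following $\sigma'$ on a shadow $\hat\tau$, as before, with a new rule for a move from $v\in V_\Diamond$ to~$w$. Append $v^\Diamond w$ if $w=\sigma'(\hat\tau v^\Diamond)$, and append $v^\Box w$ otherwise. Only the memory state of $\sigma'$ has to be stored. The shadow of every outcome from $W$ is an outcome of $\sigma'$, so $\psi_1$ holds surely by~\eqref{eq:obj}.

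In such an outcome, any $nK$ consecutive moves that produce no override must visit~$B$. Indeed, two of the $nK+1$ positions involved have the same configuration of~$\sigma'$. If $B$ were not visited, repeating the shadow between these positions forever would give an outcome of $\sigma'$ with finitely many overrides and finitely many visits to $B$, contrary to~\eqref{eq:obj}.

After any history, and whatever Player~$2$ does, the next $nK$ moves produce no override with probability at least~$\eta^{nK}$. Hence $B$ is almost surely visited infinitely often.
\end{proof}

If the memory may read only vertices, it suffices to store the previous vertex as well. This gives $O(nd_1)$ states, which is the bound stated in~\cite{DG26}.

\begin{thebibliography}{99}

\bibitem{dA97}
L.~de Alfaro.
\emph{Formal Verification of Probabilistic Systems}.
PhD thesis, Stanford University, 1997.

\bibitem{BMMSS23}
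T.~Banerjee, R.~Majumdar, K.~Mallik, A.-K. Schmuck, and S.~Soudjani.
Fast symbolic algorithms for omega-regular games under strong transition fairness.
\emph{TheoretiCS}, 2, 2023. arXiv:2202.07480.

\bibitem{BRR17}
R.~Berthon, M.~Randour, and J.-F. Raskin.
Threshold constraints with guarantees for parity objectives in Markov decision processes.
In \emph{Proc. of ICALP}, LIPIcs 80, pages 121:1--121:15, 2017.

\bibitem{BFRR17}
V.~Bruy\`ere, E.~Filiot, M.~Randour, and J.-F. Raskin.
Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games.
\emph{Inf. Comput.}, 254:259--295, 2017.

\bibitem{CJKLS17}
C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
Deciding parity games in quasipolynomial time.
In \emph{Proc. of STOC}, pages 252--263, 2017.

\bibitem{CHP07}
K.~Chatterjee, T.~A. Henzinger, and N.~Piterman.
Generalized parity games.
In \emph{Proc. of FoSSaCS}, LNCS 4423, pages 153--167, 2007.

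\bibitem{CJH03}
K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger.
Simple stochastic parity games.
In \emph{Proc. of CSL}, LNCS 2803, pages 100--113, 2003.

\bibitem{CJH04}
K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger.
Quantitative stochastic parity games.
In \emph{Proc. of SODA}, pages 121--130, 2004.

\bibitem{CP19}
K.~Chatterjee and N.~Piterman.
Combinations of qualitative winning for stochastic parity games.
In \emph{Proc. of CONCUR}, LIPIcs 140, pages 6:1--6:17, 2019. arXiv:1804.03453.

\bibitem{CY95}
C.~Courcoubetis and M.~Yannakakis.
The complexity of probabilistic verification.
\emph{J. ACM}, 42(4):857--907, 1995.

\bibitem{DG26}
L.~Doyen and S.~Guha.
Algorithm and strategy construction for sure-almost-sure stochastic parity games.
In \emph{Proc. of STACS}, LIPIcs, article 34, 2026. arXiv:2601.03381.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
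In \emph{Proc. of FOCS}, pages 368--377, 1991.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}.
LNCS 2500, Springer, 2002.

\bibitem{NWZ18}
D.~Neider, A.~Weinert, and M.~Zimmermann.
Synthesizing optimally resilient controllers.
In \emph{Proc. of CSL}, LIPIcs, 2018.

\bibitem{Pnueli83}
A.~Pnueli.
On the extremely fair treatment of probabilistic algorithms.
In \emph{Proc. of STOC}, pages 278--290, 1983.

\bibitem{Safra92}
S.~Safra.
Exponential determinization for $\omega$-automata with strong-fairness acceptance condition.
In \emph{Proc. of STOC}, pages 275--282, 1992.

\bibitem{YT26}
T.~Yamauchi and K.~Tei.
Attaining optimal values under sure constraints.
arXiv:2611.09244, 2026.

\end{thebibliography}

\end{document}
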